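\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,natbib,geometry}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\supp}{{\mathrm{supp}\,}}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\vskip\baselineskip}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Exponential Lower Bounds for Causal Inference with\\ Discrete Additive Noise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive noise models are a standard tool for telling cause from effect in discrete data. Their use rests on theorems showing that few distributions are reversible, that is, admit such a model in both directions. We ask what these theorems imply for finite samples. We construct two models of opposite direction with $6k\times 2k$ states. Each has $\ell_1$ distance at least $1/300$ from every reversible model, of finite or infinite support, yet no method can tell them apart from fewer than $10^k/3$ observations. We then prove the optimal quantitative form of the identifiability theorem of Peters, Janzing and Sch\"olkopf for finite tables. If the variables range over $m\ge\tilde m\ge3$ consecutive integers, then orienting all models at distance $\delta$ from the reversible models on that table takes $\Theta(\delta^{-\kappa})$ observations, where $\kappa=\min\{m,2\tilde m-2\}$. Thus one small range makes the problem polynomial in the other. This fails for cyclic variables: for every fixed modulus, the required sample size is exponential in the range of the other variable.
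\end{abstract}

\section{Introduction}
Conditional independences cannot decide whether $X$ causes $Y$ or $Y$ causes $X$. Additive noise models (ANMs) break the symmetry by postulating
\begin{equation}\label{anm}
Y=f(X)+N,\qquad N\text{ independent of }X,
\end{equation}
in the causal direction. For continuous variables, \citet{Shimizu} and \citet{Hoyer} show that a model of this form can rarely be reversed.

\citet{PJS} carry the approach over to integer-valued and cyclic variables. They write $F$ for the distributions with a forward ANM and $B$ for those with a backward ANM, and they show that $F\cap B$ is small. For integer variables of finite support they describe it completely. \citet{Suzuki} study necessary and sufficient conditions for reversibility when $f$ is injective and the modulus is a prime power. \citet{FO} replace shifts by arbitrary permutations and prove that the reversible cases still have measure zero. These results all concern exact reversibility. \citet{JS} also treat distributions that nearly satisfy a discrete ANM, but they bound algorithmic information and not sample size. \citet{Kpotufe} give conditions for consistency in the continuous case.

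No sample size suffices for all identifiable models, because some of them lie arbitrarily close to $F\cap B$. Such a lack of uniformity is familiar in causal inference \citep{Zhang}. The natural remedy is to require a distance $\delta$ from $F\cap B$, and in the simulations of \citet[data sets 2a and 2b]{PJS} the direction indeed becomes easy to find as the model moves away from a reversible one. For each fixed table size, the \L ojasiewicz inequality \citep{BCR} implies that some power of $1/\delta$ is a sufficient sample size. We know of no earlier work that determines this power or its growth with the number of states.

We obtain three results. (I) A model can be at constant distance from all of $F\cap B$ and still be exponentially close to $B$. Hence even a complete list of the reversible models does not locate the hard instances. (II) For integer variables on a finite table, we determine the exact power of $1/\delta$. (III) Declaring one variable to be cyclic can raise the sample size from polynomial to exponential. \citet{SS} found ill-conditioning of a similar kind in a different problem, the computation of causal effects in a known graph.

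Section 2 fixes the notation, and section 3 contains the examples and the theorems. Section 4 translates them into sample sizes, and section 5 lists what remains open.

\section{Additive Noise Models and Distances}
We view a joint distribution as an array of {\it cells} $(x,y)$. {\it Row} $x$ consists of the cells with first coordinate $x$, and {\it column} $y$ of those with second coordinate $y$. We have $P\in F$ and $Q\in B$ if
\begin{equation}\label{forms}
P(x,y)=p(x)\,n\big(y-f(x)\big),\qquad Q(x,y)=q(y)\,\tilde n\big(x-g(y)\big)
\end{equation}
for some distributions $p,n,q,\tilde n$ and functions $f,g$. Shifting $n$ or $\tilde n$ only changes $f$ or $g$ by a constant.

We write $\|\cdot\|$ for the $\ell_1$ norm and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance. Recall that $H^2\le\|P-Q\|\le2H$, and that two distributions differ by at most $\|P-Q\|/2$ in each cell. The {\it distance from reversibility} is
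$$
d(P):=\inf\{\|P-R\|\,:\,R\in F\cap B\}.
$$

\subsection{Integer Constraint}
Here both variables take values in $\Z$, and the infimum in $d(P)$ includes all $R$ of infinite support. If the data are known to lie in a table
$$
T=\{0,\ldots,m-1\}\times\{0,\ldots,\tilde m-1\},
$$
we may instead restrict the infimum to $R$ supported in $T$. We call the result $d_T(P)$. Clearly $d(P)\le d_T(P)\le2$.

A {\it block model} is a distribution of the form
$$
R(x,y)=\sum_i w_i\,\mu(x-u_i)\,\nu(y-v_i),
$$
where the sets $u_i+\supp\mu$ are pairwise disjoint, and so are the sets $v_i+\supp\nu$. We use one result from the literature: {\it a distribution with finite support in $\Z^2$ is reversible if and only if it is a block model} \citep[Theorem 1]{PJS}.

\subsection{Cyclic and Mixed Constraints}
Here $Y$ takes values in $\Z/\tilde m\Z$, and $X$ takes values in $\Z/m\Z$ (cyclic constraint) or in $\Z$ (mixed constraint). The differences in \eqref{forms} are computed in these groups, and $F$, $B$ and $d$ are defined accordingly.

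\section{Limits of Identifiability}
Suppose that $P\in F$ is far from $F\cap B$. How close can it be to $B$? The theorems of this section are proved in the appendix.

\subsection{Integer Constraint}
\subsubsection{Models far from every reversible model}
Let $\varphi(v)=1$ for $v\ge1$ and $\varphi(v)=0$ for $v\le0$.

\begin{example}\label{ex1}
Fix $k\ge2$ and $0<t\le1/10$. Take three independent variables:
\begin{itemize}
\item $V\in\{1-k,\ldots,k\}$, with probabilities proportional to $t^{|v-\varphi(v)|}$;
\item $N\in\{1-k,\ldots,k-1\}$, with probabilities proportional to $t^{|z|}$;
\item $J\in\{0,1,2\}$, with probabilities $\frac12,\frac14,\frac14$.
\end{itemize}
Define two distributions of $(X,Y)$ by
\begin{align*}
P:&\qquad X=V+2kJ,\qquad Y=\varphi(V)+N,\\
Q:&\qquad Y=V,\qquad X=\varphi(V)+(N+2kJ).
\end{align*}
\end{example}
Under $P$ the variable $V$ is a function of $X$, so $P\in F$. Clearly $Q\in B$. Both distributions live on the same table with $6k\times2k$ states. The dependence is strong: under $P$, the fair bit $f(X)$ agrees with $\varphi(Y)$ with probability above $0.9$.

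\begin{theorem}\label{far}
The models of Example \ref{ex1} satisfy
$$
d(P)\ge\frac t{30},\qquad d(Q)\ge\frac t{30},\qquad \|P-Q\|\le2t^k .
$$
\end{theorem}
Letting $k\to\infty$, we see that without a bound on the ranges, closeness to both $F$ and $B$ does not imply closeness to $F\cap B$ at any rate.

Without $J$ and without the truncation at $k$, the two models would coincide, and the third inequality is easy. The work lies in the first two. The variable $J$ gives the backward noise three bumps, with heights in the ratio $2:1:1$, separated by valleys of tiny probability. A nearby reversible model could try to fill the valleys, using any number of rare states. We show that the ratio of successive noise probabilities could then take only two values, and that this is incompatible with the three heights.

\subsubsection{$X$ and $Y$ have finite range}
By symmetry we assume $m\ge\tilde m$. We also assume $\tilde m\ge3$ and put
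$$
\kappa:=\min\{m,\,2\tilde m-2\}.
$$
The worst case consists of two independent geometric variables, conditioned on not both being zero, and truncated in two different ways.

\begin{example}\label{ex2}
Fix $0<t\le1/10$. Let $\psi(0)=1$, and $\psi(v)=0$ for $v\neq0$. Let $P$ be proportional to $t^{x+2y-1}$ on the cells of $T$ with $0\le y-\psi(x)\le\tilde m-2$, and zero elsewhere. Let $Q$ be proportional to $t^{x+2y-1}$ on the cells of $T$ with $0\le x-\psi(y)\le m-2$, and zero elsewhere. Then $P\in F$ and $Q\in B$, with $f=g=\psi$.
\end{example}

\begin{theorem}\label{sharp}
There is an absolute constant $C$ such that the following holds for all $m\ge\tilde m\ge3$.
\begin{itemize}
\item[(i)] The models of Example \ref{ex2} satisfy $d_T(P),d_T(Q)\ge t/4$ and $\|P-Q\|\le5t^\kappa$.
\item[(ii)] If $P\in F$ and $Q\in B$ are supported in $T$ and $\varepsilon=H^2(P,Q)$, then
$$
\max\{d_T(P),d_T(Q)\}\le C\min\big\{\varepsilon^{1/m},\; m^3\varepsilon^{1/(2\tilde m-2)}\big\}.
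$$
\end{itemize}
\end{theorem}
The characterization of \citet{PJS} is therefore stable with H\"older exponent $1/\kappa$ and with no larger exponent, whether the error is measured by $H^2$ or by $\|\cdot\|$. Part (ii) assumes neither a lower bound on the positive probabilities nor a unique mode of the noise.

The proof of \citet{PJS} looks at the corners of the support, which may carry almost no probability. We argue with modes instead. Multiplying a distribution by $e^{rx+sy}$ preserves both forms in \eqref{forms} but moves the modes, and comparing different $r$ and $s$ forces the block structure.

\subsection{Cyclic and Mixed Constraints}
In Theorem \ref{sharp} the smaller range bounds the exponent. On a cycle, however, a geometric distribution can wrap around and need not be truncated.

\begin{example}\label{ex3}
Let $\tilde m\ge2$, $k\ge2$, $t=1/10$ and $s=t^{2/\tilde m}$. Let $X$ take values in $\Z$, or in $\Z/m\Z$ with $m\ge6k$. Represent $\Z/\tilde m\Z$ by $\{0,\ldots,\tilde m-1\}$, and put $w(0)=1$ and $w(y)=s^y/t$ for $y\ge1$. With $(\alpha_0,\alpha_1,\alpha_2)=(1,\frac12,\frac12)$, let
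$$
P(v+2kj,\,y)\;\propto\;\alpha_j\,w(y)\,t^{|v-\varphi(y)|},\qquad 1-k\le v\le k,\quad j=0,1,2,
$$
and $P=0$ elsewhere. Let $Q$ be $P$ conditioned on $|v-\varphi(y)|<k$.
\end{example}

\begin{theorem}\label{cyc}
The models of Example \ref{ex3} satisfy $P\in F$, $Q\in B$ and
$$
d(P),\,d(Q)\ge\frac1{1250\,\tilde m},\qquad\|P-Q\|\le2\cdot10^{-k}.
$$
\end{theorem}

\section{Consequences for Practical Methods}
We say that a method {\it orients} an identifiable ANM if it returns the true direction with probability at least $2/3$. The method may be randomized, may decline to answer, and may use unlimited computation.

\begin{cor}\label{samples}
\begin{itemize}
\item[(i)] Any method that orients both models of Example \ref{ex1}, or both models of Example \ref{ex3}, needs at least $t^{-k}/3$ iid observations.
\item[(ii)] Under the integer constraint, let $L_T(\delta)$ be the least sample size with which some method orients every $P\in F\cup B$ on $T$ with $d_T(P)\ge\delta$. For $0<\delta\le1/40$,
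$$
\frac2{15}\Big(\frac1{4\delta}\Big)^{\kappa}\;\le\;L_T(\delta)\;\le\;
\Big\lceil12\,m\tilde m\,\min\Big\{\Big(\frac C\delta\Big)^{m},\Big(\frac{Cm^3}\delta\Big)^{2\tilde m-2}\Big\}\Big\rceil .
$$
\end{itemize}
\end{cor}
\begin{proof}
If a method orients $P\in F$ and $Q\in B$ from $L$ observations, then
$$
\tfrac23\le\|P^{\otimes L}-Q^{\otimes L}\|\le L\,\|P-Q\|.
$$
This gives (i). Applied to Example \ref{ex2} with $t=4\delta$, it gives the lower bound in (ii).

For the upper bound, let $1/\varepsilon_0$ be the minimum in the statement. By Theorem \ref{sharp}(ii), a model $P$ with $d_T(P)\ge\delta$ has Hellinger distance at least $\sqrt{\varepsilon_0}$ from every model of the opposite direction on $T$. Choose the direction whose models on $T$ come closer to the empirical distribution $\hat P$. This is correct whenever $H^2(\hat P,P)<\varepsilon_0/4$. Since
$$
\mathbf E\,H^2(\hat P,P)\le\sum_{P>0}\frac{\mathbf E(\hat P-P)^2}P\le\frac{m\tilde m}L,
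$$
Markov's inequality completes the proof.
\end{proof}

Both steps of this proof are standard \citep{Tsybakov}; see \citet{YW} for a general treatment near non-identification.

For a fixed table we obtain $L_T(\delta)=\Theta(\delta^{-\kappa})$. For square tables, $L_T(\delta)$ lies between $(c_1/\delta)^m$ and $(c_2/\delta)^m$ with absolute constants $c_1,c_2$. Under the stronger assumption $d(P)\ge\delta$ the upper bound remains valid, and Example \ref{ex1} gives the lower bound $\frac13(30\delta)^{-\lfloor\kappa/6\rfloor}$ for $\kappa\ge12$ and $\delta\le1/300$. For instance, $t=1/10$ and $k=10$ give two models on a $60\times20$ table, at distance at least $1/300$ from all reversible models, that require more than $3\cdot10^9$ observations.

In their abalone experiment, \citet{PJS} pair a variable with many states and a variable with three states, and they try both constraints for the latter. In the worst case this choice matters a great deal. If the three states are integers, $O(m^{13}\delta^{-4})$ observations always suffice. If they are cyclic, at least $10^{\lfloor m/6\rfloor}/3$ are needed for $m\ge12$, already at $\delta=1/3750$.

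\section{Conclusions and Future Work}
We showed that a discrete ANM can be far from every reversible model and still need exponentially many observations to reveal its direction. For integer variables on a given table we found the exact exponent. These are worst-case results, and they are consistent with the good performance reported for randomly chosen models. They show that a polynomial guarantee needs an assumption beyond distance from $F\cap B$.

Two questions remain. (1) For the distance $d$, which allows reversible models outside the table, we have located the exponent only between $\lfloor\kappa/6\rfloor$ and $\kappa$. (2) For cyclic variables we have no matching upper bound. Our proof does not extend to them, since a finite group carries no non-constant positive exponential function.

\subsection*{Appendix}

\subsubsection*{A~~ A Lemma on Modes}
Let $P$ and $Q$ be bounded arrays on $\Z^2$ of the form \eqref{forms}, with non-negative factors that need not be normalized. Put $W=\max(P,Q)$. A {\it peak} is a cell $(u,v)$ with $f(u)=v$, $g(v)=u$ and $W(u,v)>0$. Distinct peaks differ in both coordinates.

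\begin{lemma}\label{peaks}
Fix $\eta>0$ and $b\ge0$, and call a cell {\rm large} if $W>b$ there. Assume that $\min(P,Q)\ge e^{-\eta}W$ on all large cells, and that
$$
n(z)\le e^{-5\eta}n(0),\qquad\tilde n(z)\le e^{-5\eta}\tilde n(0)\qquad\text{for all }z\ne0 .
$$
Then the following holds for every large cell $(x,y)$.
\begin{itemize}
\item[(a)] The cells $\big(g(f(x)),f(x)\big)$ and $\big(g(y),f(g(y))\big)$ are peaks, and $W\ge W(x,y)$ at both.
\item[(b)] With $z=y-f(x)$ and $h=f(g(y))-f(x)$, we have $n(z)\le n(z-h)$.
\end{itemize}
\end{lemma}
\begin{proof}
A {\it move} replaces $(x,y)$ by $(x,f(x))$ or by $(g(y),y)$, provided that this changes the cell. A move from a large cell multiplies $W$ by at least $e^{4\eta}$. Indeed, for the first kind,
$$
P(x,f(x))\ge e^{5\eta}P(x,y)\ge e^{4\eta}W(x,y),
$$
and the second kind is symmetric. As $W$ is bounded, every sequence of moves from a large cell must stop, and it can only stop at a peak.

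Suppose that $(x,y)$ is large, $u=g(y)$, $v=f(u)\ne y$ and $g(v)=u$. Then the columns $y$ and $v$ of $Q$ are proportional, so
\begin{equation}\label{prop}
Q(x,v)\,Q(u,y)=Q(x,y)\,Q(u,v).
\end{equation}
The cells $(u,y)$ and $(u,v)$ are large, and $Q(u,v)\ge e^{-\eta}W(u,v)\ge e^{3\eta}Q(u,y)$. Hence $Q(x,v)\ge e^{3\eta}Q(x,y)\ge e^{2\eta}W(x,y)$. It follows that
\begin{equation}\label{fourth}
(x,v)\text{ is large}\qquad\text{and}\qquad P(x,v)>P(x,y).
\end{equation}

(a) If $y=f(x)$, then \eqref{fourth} is impossible. So a large cell on the graph of $f$ cannot reach a peak in exactly two moves. By symmetry the same holds on the graph of $g$. Every move ends on one of the two graphs. By considering the last two moves of a sequence, we see that a large cell on either graph reaches a peak in at most one move. Apply this to $(x,f(x))$ and to $(g(y),y)$.

(b) We may assume $h\ne0$. Let $(u,v)$ be the peak $\big(g(y),f(g(y))\big)$. Then \eqref{prop} holds, and all four of its cells are large, by \eqref{fourth} or because $v=y$. Thus $P(x,y)P(u,v)\le e^{4\eta}P(x,v)P(u,y)$. Dividing by $p(x)p(u)$ gives
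$$
n(z)\,n(0)\le e^{4\eta}\,n(h)\,n(z-h)\le n(0)\,n(z-h).
$$
\end{proof}

\subsubsection*{B~~ Proof of Theorem \ref{far}}
We first prove a property of reversible models of arbitrary support. Let $R\in F\cap B$ be a distribution on $\Z^2$ whose noises $n$ and $\tilde n$ both have a unique mode, located at $0$. Since $n$ and $\tilde n$ are summable, Lemma \ref{peaks} applies with $P=Q=R$, $b=0$ and some $\eta>0$.

Let $(u_i,v_i)$ be the peaks, and put $M_{ij}=R(u_i,v_j)$ and $a(z)=n(z)/n(0)$. Then $M_{ij}/M_{ii}=a(v_j-v_i)$. By Lemma \ref{peaks}(a), every non-zero row of $R$ is proportional to some row $u_i$. Likewise, every non-zero column $y$ is proportional to some column $v_o$, so that $R(u_i,y)M_{oo}=R(u_o,y)M_{io}$. Dividing by $M_{ii}M_{oo}$, we get
\begin{equation}\label{gate}
a(y-v_i)=a(y-v_o)\,a(v_o-v_i)\qquad\text{for all peaks }i .
\end{equation}

A {\it path} is a triple $(i,j,l)$ of peaks, not necessarily distinct, with $M_{ij},M_{jl}>0$. Its {\it steps} are $h=v_j-v_i$ and $h'=v_l-v_j$, and its {\it cross ratio} is
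$$
c(i,j,l)=\frac{M_{il}M_{jj}}{M_{ij}M_{jl}}=\frac{a(h+h')}{a(h)\,a(h')}.
$$

\begin{lemma}\label{cross}
Every cross ratio $c\ne1$ equals $1/\big(a(h)a(-h)\big)$ for some $h\neq0$.
\end{lemma}
\begin{proof}
Consider all paths with cross ratio $c$. It suffices to find one with $i=l$, so assume that there is none. Give each of these paths two positive weights,
$$
\sigma=\frac{M_{ij}M_{jl}}{M_{ii}M_{jj}}=a(h)\,a(h'),\qquad
\tilde\sigma=\frac{M_{ij}M_{jl}}{M_{jj}M_{ll}}=\frac{\tilde n(u_i-u_j)\,\tilde n(u_j-u_l)}{\tilde n(0)^2}.
$$
Since $n$ and $\tilde n$ are summable, each weight takes only finitely many values above any positive level. Hence each attains a maximum.

Let $(i,j,l)$ maximize $\sigma$. The column $y=v_l+h$ is non-zero because $a(h)>0$. Choose $o$ as in \eqref{gate} and put $\theta=a(y-v_o)\in(0,1]$. Applying \eqref{gate} to the peaks $l$ and $j$ gives
$$
a(h)=\theta\,a(v_o-v_l),\qquad a(h+h')=\theta\,a(v_o-v_j).
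$$
So $(j,l,o)$ is a path with cross ratio $c$ and weight $\sigma/\theta$. Maximality forces $\theta=1$, that is, $v_o=v_l+h$. Thus $(j,l,o)$ also maximizes $\sigma$, and its steps are $h',h$.

Iterating, we obtain peaks $i_0,i_1,i_2,\ldots$ such that every consecutive triple maximizes $\sigma$, and $v_{i_{r+2}}-v_{i_r}=h+h'\ne0$. The peaks $i_0,i_2,i_4,\ldots$ are distinct, so their probabilities tend to zero. Therefore some consecutive triple $(i,j,l)$ has $M_{ll}<M_{ii}$, and for this triple $\tilde\sigma=\sigma M_{ii}/M_{ll}>\sigma$. We conclude that $\max\tilde\sigma>\max\sigma$.

Now exchange $X$ and $Y$. This transposes $M$, reverses all paths, preserves their cross ratios and swaps the two weights. The same argument gives $\max\sigma>\max\tilde\sigma$, a contradiction.
\end{proof}

We turn to Example \ref{ex1}. For $v,y\in\{1-k,\ldots,k\}$ and $(\alpha_0,\alpha_1,\alpha_2)=(1,\frac12,\frac12)$, put
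$$
S(v+2kj,y)=\alpha_j\,t^{|v-\varphi(v)|+|\varphi(v)-\varphi(y)|+|y-\varphi(y)|},\qquad
Z=4\sum_{0\le i<k}t^i\sum_{|z|<k}t^{|z|}<6 .
$$
Note that $|y-\varphi(v)|=|y-\varphi(y)|+|\varphi(y)-\varphi(v)|$, and symmetrically in $v$ and $y$. Hence $ZP$ is obtained from $S$ by deleting the cells with $|y-\varphi(v)|=k$, and $ZQ$ by deleting those with $|v-\varphi(y)|=k$. Each deletion removes mass at most $Zt^k$. This proves $\|P-Q\|\le2t^k$.

The rest of the proof uses only the following facts, which hold for $ZP$ and for $ZQ$ alike.
\begin{itemize}
\item The cells $(0,0)$ and $(1,1)$ have value $1$, the cells $(0,1)$ and $(1,0)$ have value $t$, and the cells $(2k,0)$ and $(4k,0)$ have value $\frac12$.
\item Apart from $(0,0)$ and $(1,1)$, all values in the rows $0,1$ are at most $t$, and all values in the columns $0,1$ are at most $\frac12$.
\end{itemize}
Suppose that $R\in F\cap B$ and $\|P-R\|\le t/30$. Then $ZR$ differs from $ZP$ by at most $t/10\le0.01$ in each cell. So both noises of $R$ have unique modes. Placing them at $0$, we get $f(0)=g(0)=0$ and $f(1)=g(1)=1$. We label the peaks $(0,0)$ and $(1,1)$ by $0$ and $1$.

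Row $0$ shows that $a(z)\le1.1t/0.99=t/0.9$ for all $z\ne0$. By Lemma \ref{cross},
\begin{equation}\label{gap}
\text{every cross ratio is either }1\text{ or at least }(0.9/t)^2 .
\end{equation}
Moreover, $\Gamma:=M_{00}M_{11}/(M_{01}M_{10})$ satisfies
\begin{equation}\label{Gamma}
81\le\Big(\frac{0.99}{1.1\,t}\Big)^2\le\Gamma\le\Big(\frac{1.01}{0.9\,t}\Big)^2<\Big(\frac{0.9}t\Big)^4 .
\end{equation}

Let $l$ be a peak for which $M_{l0}$ or $M_{l1}$ is positive. By \eqref{gap} no cross ratio vanishes, so both are positive. Since $c(l,0,1)\,c(l,1,0)=\Gamma$, it follows from \eqref{gap} and \eqref{Gamma} that one of these two factors equals $1$. This means that $(M_{l0},M_{l1})$ is proportional to $(M_{00},M_{01})$ or to $(M_{10},M_{11})$.

Every row of $R$ is a multiple of the row of a peak. So for every $x\in\Z$ the pair
$$
\big(R(x,0),R(x,1)\big)=\big(q(0)\,\tilde n(x),\;q(1)\,\tilde n(x-1)\big)
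$$
is a multiple of one of these two positive pairs. Starting from $\tilde n(0)>0$, we find a constant $\rho>0$ such that
\begin{equation}\label{two}
\tilde n(x)>0\qquad\text{and}\qquad\frac{\tilde n(x)}{\tilde n(x-1)}\in\{\rho,\,\rho/\Gamma\}\qquad\text{for }x=1,\ldots,4k .
\end{equation}
Both $\tilde n(2k)/\tilde n(0)$ and $\tilde n(4k)/\tilde n(2k)$ are products of $2k$ such ratios. Their quotient is therefore an integer power of $\Gamma\ge81$. But this quotient is
\begin{equation}\label{heights}
\frac{\tilde n(0)\,\tilde n(4k)}{\tilde n(2k)^2}=\frac{R(0,0)\,R(4k,0)}{R(2k,0)^2}
\in\Big[\frac{0.99\cdot0.49}{0.51^2},\,\frac{1.01\cdot0.51}{0.49^2}\Big]\subset(1,3).
\end{equation}
This contradiction shows $d(P)\ge t/30$. The same argument applies to $Q$.\hfill$\square$

\subsubsection*{C~~ Proof of Theorem \ref{sharp}}
{\bf Part (i).} Start from the array $t^{x+2y-1}$ on $T\setminus\{(0,0)\}$, whose total mass is less than $2$. To obtain $P$ we delete the cells $(x,\tilde m-1)$ with $x\ge1$ and normalize. To obtain $Q$ we delete the cells $(m-1,y)$ with $y\ge1$ and normalize. Both normalizing constants lie in $[1,2]$. Therefore
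$$
\|P-Q\|\le2\,\frac{t^{2\tilde m-2}+t^m}{1-t}\le5t^\kappa .
$$

Suppose that a block model $R$ satisfies $\|P-R\|\le t/4$, and let $Z$ be the normalizing constant of $P$. Then $U=ZR$ differs from $ZP$ by at most $t/4$ in each cell. Hence
$$
U(1,0)\ge0.9,\qquad U(0,1),\,U(2,0)\ge\tfrac34t,\qquad U(0,0)\le\tfrac14t .
$$
Further, $U(x,0)\le2t$ for $x\ne1$, and $U(x,1)\le t/2$ for $x\ne0$. So column $0$ has its unique maximum at $x=1$, and column $1$ has its unique maximum at $x=0$. As $R\in B$, the function $U(\cdot,1)$ is a positive multiple of $U(\cdot+1,0)$, and thus $U(1,1)>0$.

The cells $(1,0)$, $(1,1)$ and $(0,1)$ therefore belong to the same block. This gives $U(0,0)U(1,1)=U(1,0)U(0,1)$. The left side is at most $t^2/8$ and the right side is at least $t/2$, a contradiction. The same argument applies to $Q$.

\medskip\noindent
{\bf Part (ii).} We may assume $\varepsilon>0$. Since $d_T(Q)\le d_T(P)+2\sqrt\varepsilon$ and $\varepsilon\le2$, it suffices to bound $d_T(P)$. Put
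$$
W=\max(P,Q),\qquad\eta=\frac1{10m^2},\qquad\tau=\frac{16\varepsilon}{\eta^2}=1600\,m^4\varepsilon .
$$
In each cell $|\sqrt P-\sqrt Q|\le\sqrt\varepsilon$. Hence
\begin{equation}\label{mult}
W>\tau\quad\Longrightarrow\quad\min(P,Q)\ge(1-\eta/4)^2\,W\ge e^{-\eta}W\ge W/2 .
\end{equation}

\medskip\noindent
{\it Step 1: isolating the modes.} We break ties by a linear perturbation, in the spirit of \citet{MVV}. Call $s\in\mathbb R$ {\it good for $n$} if $n(z)e^{sz}$ has a maximizer $z_s$ whose value exceeds all other values by a factor of at least $e^{5\eta}$.

Every interval of length $1/m$ contains a good $s$. Indeed, $s\mapsto\max_z(\log n(z)+sz)$ is piecewise linear with at most $m-1$ breakpoints. So a single $z$ is the maximizer on a subinterval of length $1/m^2=10\eta$. The slopes are distinct integers, so the midpoint of this subinterval is good. The same holds for $\tilde n$.

Fix $r_0,s_0\in[0,1/m]$ that are good for $\tilde n$ and $n$, respectively. Shift the noises so that both maximizers equal $0$. Then $n(z)\le e\,n(0)$ for all $z$, and so $n(0)\ge1/(em)$.

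\medskip\noindent
{\it Step 2: moving the modes.} Let $s$ be good for $n$, and multiply $P$ and $Q$ by $e^{r_0x+sy}$. The new arrays again have the form \eqref{forms}. Their functions are $f+z_s$ and $g$, and their noises are $n(z+z_s)e^{s(z+z_s)}$ and $\tilde n(z)e^{r_0z}$. By \eqref{mult}, Lemma \ref{peaks} applies to them with $b=\tau\max_Te^{r_0x+sy}$. A cell $(x,y)\in T$ is large as soon as
\begin{equation}\label{large}
W(x,y)>e\,\tau\,e^{|s|D},\qquad\text{where }D=\begin{cases}\tilde m-1-y,&s\ge0,\\ y,&s<0.\end{cases}
\end{equation}
Here and below, $W$ refers to the original arrays. The number $h=f(g(y))-f(x)$ does not change when a constant is added to $f$. With $z=y-f(x)$, Lemma \ref{peaks}(b) therefore shows that \eqref{large} implies
\begin{equation}\label{tilt}
n(z)\le e^{-sh}\,n(z-h).
\end{equation}
We draw three conclusions, for any $0<\zeta\le1$.
\begin{itemize}
\item[(C1)] If $W(x,y)>8\tau$, then $\big(g(f(x)),f(x)\big)$ and $\big(g(y),f(g(y))\big)$ are peaks, and $W\ge W(x,y)/8$ at both.
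\item[(C2)] If $W(x,y)>8\tau\zeta^{-(\tilde m-2)}$, then $n(z)\le\zeta^{|h|}n(z-h)$ for $z=y-f(x)$ and $h=f(g(y))-f(x)$.
\item[(C3)] If $W(x,y)>8\tau\zeta^{-(m-2)}$, then $\tilde n(z)\le\zeta^{|h|}\tilde n(z-h)$ for $z=x-g(y)$ and $h=g(f(x))-g(y)$.
\end{itemize}
Claim (C1) is Lemma \ref{peaks}(a) for $s=s_0$, because $1\le e^{r_0x+s_0y}\le e^2<8$ on $T$.

For (C2) we may assume $h\neq0$. By \eqref{mult} we have $P(x,y)>0$. Then \eqref{tilt} with $s=s_0$ gives $P(x,y-h)>0$, so $0\le y-h\le\tilde m-1$. Now choose a good $s$ with the sign of $h$ and with $\log(1/\zeta)<|s|\le\log(1/\zeta)+1/m$. For this $s$ we have $D\le\tilde m-1-|h|\le\tilde m-2$, and hence $e^{|s|D}\le e\,\zeta^{-(\tilde m-2)}$. So \eqref{large} holds, and \eqref{tilt} gives the claim.

Claim (C3) is proved in the same way, keeping $s_0$ fixed and varying $r_0$.

\medskip\noindent
{\it Step 3: constructing a block model.} Let $0<\beta\le1$ satisfy $\beta^2/2>8\tau$. Let $\Pi$ be the set of peaks with $W\ge\beta$, and define
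\begin{align*}
E&=\{z:\ n(z)\ge\beta\,n(0),\ \ f(g(v+z))=v\text{ for all }(u,v)\in\Pi\},\\
\tilde E&=\{z:\ \tilde n(z)\ge\beta\,\tilde n(0),\ \ g(f(u+z))=u\text{ for all }(u,v)\in\Pi\}.
\end{align*}
As $(u,v)$ runs through $\Pi$, the sets $v+E$ are pairwise disjoint, and so are the sets $u+\tilde E$. By \eqref{mult}, for $(u,v)\in\Pi$,
\begin{equation}\label{arms}
n(z)\ge\beta\,n(0)\ \Rightarrow\ W(u,v+z)\ge\frac{\beta^2}2,\qquad
\tilde n(z)\ge\beta\,\tilde n(0)\ \Rightarrow\ W(u+z,v)\ge\frac{\beta^2}2 .
\end{equation}
On each rectangle $(u+\tilde E)\times(v+E)$ put
$$
R_0(x,y)=Q(x,v)\,\frac{n(y-v)}{n(0)}=\frac{q(v)}{n(0)}\,\tilde n(x-u)\,n(y-v),
$$
and put $R_0=0$ elsewhere. Then $R_0$ is a multiple of a block model, and by \eqref{arms} it is supported in $T$.

Let $x\in u+\tilde E$. By \eqref{arms}, we may apply (C1) to $(x,v)$. It shows that $(u,f(x))$ is a peak, and so $f(x)=v$. On the rectangle we thus have $P(x,y)=P(x,v)\,n(y-v)/n(0)$. Hence the rectangles together contribute at most $\|P-Q\|/n(0)\le2em\sqrt\varepsilon$ to $\|P-R_0\|$.

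Next, consider a cell with $P(x,y)\ge8\beta$, $y-f(x)\in E$ and $x-g(y)\in\tilde E$. By (C1), the cell $(u,v)=\big(g(f(x)),f(x)\big)$ belongs to $\Pi$. Since $y\in v+E$, we have $f(g(y))=v$. By (C1) again, $(g(y),v)$ is a peak, so $g(y)=u$. The cell therefore lies in a rectangle. Consequently, the mass of $P$ outside the rectangles is at most
$$
8m^2\beta+n(E^c)+\tilde n(\tilde E^c)+\|P-Q\| .
$$
Normalizing $R_0$ at most doubles its distance from $P$. We arrive at
\begin{equation}\label{round}
d_T(P)\le2\big(8m^2\beta+8m\sqrt\varepsilon+n(E^c)+\tilde n(\tilde E^c)\big).
\end{equation}
This also holds if $R_0=0$, since the right side is then at least $2$.

\medskip\noindent
{\it Step 4: the exponent $1/m$.} Take $\zeta=(17m^4\tau)^{1/m}$ and $\beta=\zeta/m^2$. We show that $d_T(P)\le52\zeta$, for which we may assume $\zeta\le\frac12$. Our choice gives $\beta^2/2>8\tau\zeta^{-(m-2)}$, so (C2) and (C3) apply to all cells in \eqref{arms}.

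The points with $n(z)<\beta\,n(0)$ have total mass at most $m\beta$. For any other $z\notin E$, claim (C2) at a suitable cell $(u,v+z)$ gives $n(z)\le\zeta^{|h|}n(z-h)$ with $h\ne0$. Summing over $z$ and $h$, we get
$$
n(E^c)\le m\beta+\sum_{h\ne0}\zeta^{|h|}\le5\zeta .
$$
In the same way, (C3) gives $\tilde n(\tilde E^c)\le5\zeta$. Also $m^2\varepsilon\le\zeta^m\le\zeta^2$. Now \eqref{round} yields
$$
d_T(P)\le52\zeta=52\,(27200\,m^8)^{1/m}\varepsilon^{1/m}\le C\varepsilon^{1/m}.
$$

\medskip\noindent
{\it Step 5: the exponent $1/(2\tilde m-2)$.} Take $\zeta=(4\tau)^{1/(\tilde m-1)}$ and $\beta=\sqrt{8\zeta}$. We show that $d_T(P)\le20m^2\beta$, for which we may assume $\beta\le1$. Now $\beta^2/2=4\zeta>8\tau\zeta^{-(\tilde m-2)}$.

A cell with $W(x,y)\ge4\zeta$ has $P(x,y)\ge2\zeta$ by \eqref{mult}, and $P(x,y)\le\zeta^{|h|}$ by (C2). So $h=0$, that is, $f(g(y))=f(x)$. For the cells in \eqref{arms}, this says that $f(g(v+z))=v$ and $f(u+z)=v$, respectively. The second conditions in the definitions of $E$ and $\tilde E$ therefore follow from the first, and $n(E^c),\tilde n(\tilde E^c)\le m\beta$. Also $m^2\varepsilon\le\zeta^{\tilde m-1}\le\beta^2$. Now \eqref{round} yields
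$$
d_T(P)\le20m^2\beta=20\sqrt8\,m^2\,(6400\,m^4\varepsilon)^{1/(2\tilde m-2)}\le Cm^3\varepsilon^{1/(2\tilde m-2)},
$$
where we used $2\tilde m-2\ge4$.\hfill$\square$

\subsubsection*{D~~ Proof of Theorem \ref{cyc}}
Since $s^{\tilde m}=t^2$, row $v+2kj$ of $P$ is proportional to $(1,s,\ldots,s^{\tilde m-1})$ if $v\le0$, and to $(s^{\tilde m-1},1,s,\ldots,s^{\tilde m-2})$ if $v\ge1$. So $P\in F$. Under $Q$ we have $X=\varphi(Y)+N+2kJ$, with $N$ and $J$ as in Example \ref{ex1} and independent of $Y$. So $Q\in B$. The conditioning removes a fraction of at most $t^k$ from each column, and hence $\|P-Q\|\le2t^k$.

We have $1/10\le w(y)\le10$, so the normalizing constant $Z$ of $P$ is less than $25\tilde m$. Suppose that $R\in F\cap B$ and $\|P-R\|\le1/(1250\tilde m)$. Then $ZR$ differs from $ZP$ by at most $0.01$ in each cell.

Column $y$ of $ZP$ has the value $w(y)$ at $x=\varphi(y)$, and all its other values are at most $w(y)/2$. So the backward noise $\tilde n$ of $R$ has a unique mode. Placing it at $0$, we get $g=\varphi$. Row $x$ of $R$ is therefore
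$$
\big(q(0)\,\tilde n(x),\;q(1)\,\tilde n(x-1),\;\ldots,\;q(\tilde m-1)\,\tilde n(x-1)\big).
$$
Since $ZP(0,y)=s^y>0.01$ for all $y$, the forward noise $n$ of $R$ is strictly positive. Thus every row is zero or strictly positive. In particular $\tilde n(x-1)>0$ implies $\tilde n(x)>0$.

A positive row is proportional to a cyclic shift of $n$. So the variance of its $\tilde m$ logarithms does not depend on $x$. This is the variance of the list
$$
\big(\log q(0)+\lambda,\;\log q(1),\;\ldots,\;\log q(\tilde m-1)\big),\qquad\lambda=\log\frac{\tilde n(x)}{\tilde n(x-1)},
$$
which is a polynomial of degree exactly two in $\lambda$. Hence $\tilde n(x)/\tilde n(x-1)$ takes at most two values. Its values at $x=0$ and $x=1$ have the quotient
$$
\Gamma=\frac{R(0,0)\,R(1,1)}{R(0,1)\,R(1,0)}\ge100\,\Big(\frac{0.99}{1.1}\Big)^2=81,
$$
because the corresponding values of $ZP$ are $1$ and $s/t\ge1$ in the numerator, and $s\ge t$ and $t$ in the denominator. So \eqref{two} holds. As $ZP(2k,0)=ZP(4k,0)=\frac12$, the estimate \eqref{heights} holds as well, and we reach the same contradiction as before.

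The argument applies to $Q$ too. Its normalizing constant is smaller, and the cells whose exact values we used are not removed by the conditioning.\hfill$\square$

\end{document}
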